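# Alternating Refinement for Robust Independent Component Analysis with Nearly Optimal Total Variation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis (ICA) is a standard model in signal processing and unsupervised learning. When an $\varepsilon$ fraction of the sample is adversarial, moment methods recover each column of the mixing matrix approximately, but this does not control the total variation error in high dimension. Error $O(\varepsilon)$ is known to be efficiently achievable when every source is uniform. We give a polynomial-time algorithm for arbitrary unknown log-concave sources whose kurtosis is bounded away from that of a Gaussian. Its total variation error is $O(\varepsilon\log^{10}(1/\varepsilon))$, independent of the dimension and of the conditioning of the mixing matrix. This is optimal up to the logarithmic factor. The algorithm alternates between learning the source densities and correcting the unmixing matrix, and uses the current model to predict the second moments needed by the next robust estimate. We also obtain nearly optimal error for smooth sources that need not be log-concave.

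## 1. Introduction

Independent component analysis [5, 11] is used for source separation and for extracting features from multivariate data. A $d$-dimensional ICA model is the law of
$$X=AS+b,$$
where $A$ is invertible and the sources $S_1,\dots,S_d$ are independent. Neither $A$, $b$ nor the source densities are known. From clean data, $A$ can be learned in polynomial time using fourth moments [8, 18].

In an *$\varepsilon$-corrupted sample*, an adversary inspects $n$ independent draws and replaces any $\varepsilon n$ of them. No estimator can then guarantee total variation (TV) error $o(\varepsilon)$, since the adversary can hide a shift of order $\varepsilon$ in one source. For Gaussians, this limit can be reached efficiently up to logarithmic factors [6]. For ICA, Lai, Rao and Vempala [15] and Kothari and Steurer [14] recover each column of $A$ with small relative error. Jia, Kothari and Vempala [13] observe that such guarantees give no TV bound when $d$ is large. They achieve TV error $O(\varepsilon)$ for uniform sources, using a certificate based on the facets of the cube.

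In this work, we obtain TV error $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$ for unknown log-concave sources, which may all be different. We know of no earlier polynomial-time algorithm with this error for unknown sources.

### 1.1 Motivation: The Error Norm Depends on the Sources

Suppose the $i$th estimated source is $S_i+Z_i$, where $Z_i$ is a combination of the other sources with standard deviation $\tau_i$. For smooth sources, the resulting TV error is $O((\sum_i\tau_i^2)^{1/2})$. For uniform sources, it is governed by $\sum_i\tau_i$ [13], which can be $\sqrt d$ times larger. Other log-concave sources lie in between, so the norm in which we must be accurate is itself unknown.

The Hellinger distance handles products conveniently, but it cannot give the desired rate. Corruption can force a Hellinger error of order $\sqrt\varepsilon$, and such a bound implies only $O(\sqrt\varepsilon)$ in TV. We instead attach to each source a function $\omega_i(t)$, of order between $t^2$ and $t$. We show that $\sum_i\omega_i(\tau_i/\delta)\le1/8$ implies TV error $O(\delta)$.

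### 1.2 Unmixing via Contraction with the Dual Basis

Let $W$ be an estimate of $A^{-1}$, let $B=WA$, and let $\kappa$ be the vector of fourth cumulants of the sources. Contracting the fourth cumulant tensor of $X$ with three copies of each row of $W$ gives
$$A\operatorname{diag}(\kappa)\,(B^{\circ3})^T,$$
where $B^{\circ3}$ is the entrywise cube. The off-diagonal errors of $B$ enter only through their cubes, so normalizing and inverting this matrix improves $W$. This is the symmetric form of an update for CP decomposition analyzed by Singh and Solomonik [21] (see also [10]). Unlike FastICA [11], it needs no whitening, so errors in an initial whitening do not limit its accuracy.

### 1.3 Alternating Refinement Method

A mean can be estimated robustly with error about $\sqrt{\varepsilon D}$ when the second moments are known within $D$ [6, 7]. We show that a model with TV error $\delta$ predicts the second moments of suitable features within about $\delta$. Their means then determine a model with error about $\delta/2+\sqrt{\varepsilon\delta}$, and the fixed point is $\delta\approx\varepsilon$.

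As in [13], a row of $W$ is corrected using the mean of the points beyond a threshold. Since a general source has no facet, we use every dyadic quantile as a threshold and select among the resulting corrections.

### 1.4 Convergence Results

Assume the sources are subexponential and have excess kurtosis bounded away from zero. With $\mathrm{poly}(d/\varepsilon)$ samples and polynomial time, we obtain:

- an unmixing matrix whose off-diagonal Frobenius error is $O(\varepsilon\log^5(1/\varepsilon))$ (Theorem 5.2);
- TV error $O(\varepsilon\log^7(1/\varepsilon))$ if the sources have bounded Fisher information (Theorem 5.4);
- TV error $O(\varepsilon\log^{10}(1/\varepsilon))$ if the sources are log-concave, with no smoothness assumption (Theorem 6.6, the main result).

The output is an ICA model whose source densities are histograms. For uniform sources, the bound of [13] remains sharper by the logarithmic factor.

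## 2. Background

### 2.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The vector $x_{-i}$ is $x$ with its $i$th entry set to zero. Throughout, $d\ge2$ and
$$\mathbb ES_i=0,\qquad \mathbb ES_i^2=1,\qquad|\mathbb ES_i^4-3|\ge\gamma,\qquad\|S_i\|_q\le C_Sq\quad(q\ge2).\tag{2.1}$$
Log-concave sources satisfy the last condition with an absolute constant. It implies $\|\langle u,S\rangle\|_q\lesssim q\|u\|$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\gamma$ and $C_S$, but never on $d$, $\varepsilon$ or $A$. We set $\Lambda=\log(1/\varepsilon)$ and assume that $\varepsilon$ is below a small constant, since the TV bounds are otherwise trivial. Primes on random variables denote an independent copy. Pairing consecutive sample points gives a $2\varepsilon$-corrupted sample of $(X,X')$.

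By Hölder's inequality, for $\varepsilon'\ge\varepsilon$ and any event $E$ of probability $O(\varepsilon')$,
$$\mathbb E[F^2\mathbf 1_E]\lesssim\varepsilon'\|F\|_\Lambda^2.\tag{2.2}$$
Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For product laws within TV distance $1/2$, and for $0\le g\le1$,
$$\sum_ih^2(p_i,q_i)\lesssim d_{TV}\Big(\bigotimes_i p_i,\bigotimes_i q_i\Big),\qquad\mathbb E_pg\le2\mathbb E_qg+2h^2(p,q).\tag{2.3}$$

### 2.2 Robust Estimators and a Moment Inequality

We use two known polynomial-time estimators.

**(E1)** [14, Theorem 1.2 with $k=4$]. Consider an affine image of independent standardized variables with bounded fourth moments. From a corrupted sample of polynomial size, one can estimate its covariance within a factor $1\pm O(\sqrt\varepsilon)$ in the Loewner order, and its mean within Mahalanobis distance $O(\varepsilon^{3/4})$.

**(E2)** [7, Chapter 2]. From an $O(\varepsilon)$-corruption of a finite set of vectors with covariance at most $\sigma^2I$, one can estimate the mean of the set within $O(\sigma\sqrt\varepsilon)$.

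After applying (E1), we may assume $\|A\|,\|A^{-1}\|\le2$ and $\|b\|\le1$.

**Lemma 2.1.** *Let $(g_i,H_i)\in\mathbb R^d\times\mathbb R$, $i\le d$, be independent centered pairs, where the $i$th entry of $g_i$ is zero. Let $F=\sum_i\langle g_i,H\rangle$. Then*
$$\mathbb EF^2\le2\max_j\mathbb EH_j^2\cdot\sum_i\mathbb E\|g_i\|^2.$$
*If $\|H_j\|_q\le\lambda q$ for all $j$ and all $q\ge2$, then*
$$\|F\|_q\lesssim\lambda q^2\Big[\Big(\sum_i\mathbb E\|g_i\|^2\Big)^{1/2}+\Big(\sum_i\mathbb E\|g_i\|^q\Big)^{1/q}\Big].$$

*Proof.* The terms $g_{ij}H_j$ are orthogonal unless they have the same unordered pair $\{i,j\}$. This gives the first bound.

For a uniformly random set $I\subseteq[d]$, we have $F=4\mathbb E_I\sum_{i\in I,j\notin I}g_{ij}H_j$. Conditioning on the pairs indexed by $I$ shows that the inner sum has $L^q$ norm at most $O(\lambda q)$ times that of $\|\sum_{i\in I}g_i\|$. Rosenthal's inequality in Hilbert space [19] bounds the latter by $O(q)$ times the bracket. ∎

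### 2.3 Quantiles of Log-Concave Densities

Let $f$ be a log-concave density of variance one, and let $T(y)=\int_y^\infty f$. We use the following standard facts [2, 3, 16]:

- $T$ is log-concave, and $J=f\circ T^{-1}$ is concave on $(0,1)$ with $J(1/2)\asymp1$;
- $\operatorname{Var}_f(u)\le12\,\mathbb E_f(u')^2$ for every locally Lipschitz $u$;
- every isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c\|x\|}$.

Put $p_k=2^{-k}$, $s_k=T^{-1}(p_k)$, and $\ell_k=s_k-s_{k-1}$ for $k\ge2$. The same quantities are defined for the lower tail by reflection. **We write formulas for the upper tail, and sums over levels $k\ge2$ run over both tails** unless a single tail is specified. Define
$$\omega(t)=\sum_kp_k\min(1,t^2/\ell_k^2)\le1.$$

**Lemma 2.2.**

*(a) We have $\ell_2\asymp1$, $\ell_{k+1}\le\ell_k$ and $\ell_{k+j}\gtrsim2^{-j}\ell_k$. Also $|f'/f|\lesssim1/\ell_k$ on $[s_{k-1},s_k]$.*

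*(b) If $k\ge2$ and $p_k/2\le T(y)\le3p_k$, then $f(y)\asymp p_k/\ell_k$ and $f\lesssim p_k/\ell_k$ on $[y,\infty)$. Moreover, for all $z$,*
$$|T(y-z)-T(y)|\lesssim p_k\,(|z|/\ell_k)\,e^{C|z|/\ell_k}.$$

*(c) If $0\le t\lesssim1$ and $0<c\le1$, then $\omega(t)\gtrsim t^2$ and $\omega(ct)\lesssim c\,\omega(t)$.*

*Proof.* Since $J$ is positive and concave, $J(p)/4\le J(\tilde p)\le(\tilde p/p)J(p)$ for $p\le\tilde p\le3/4$, and $|J'(p)|\le J(p)/p$ for $p\le1/2$. Hence
$$\ell_k=\int_{p_k}^{2p_k}\frac{dp}{J(p)}\asymp \frac{p_k}{J(p_k)}.$$
Log-concavity of $T$ gives $\ell_{k+1}\le\ell_k$, and $|f'/f|=|J'\circ T|$. This proves (a) and the density bounds in (b). The shift bound follows from the density bound when $z<0$, and from $T(y-z)\le T(y)e^{zf(y)/T(y)}$ when $z>0$.

The term $k=2$ gives $\omega(t)\gtrsim t^2$. For the last claim it suffices to take $c=2^{-j}$. By (a), each term $k\ge j+2$ of $\omega(ct)$ is at most $O(c)$ times term $k-j$ of $\omega(t)$. The other terms total $O(\sum_{k\le j+1}2^kc^2t^2)=O(ct^2)$. ∎

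**Lemma 2.3.** *Let $S$ be isotropic and log-concave, and let $\zeta=\langle v,S\rangle$ with $\|v\|=1$. For every measurable vector-valued function $u$ with $\|u\|\le1$, we have $\mathbb E\langle u(\zeta),S\rangle^4\lesssim1$.*

*Proof.* The component of $u$ along $v$ contributes $O(\mathbb E\zeta^4)$. For a fixed unit vector $u\perp v$, the planar density bound gives $f_\zeta(z)\,\mathbb E[\langle u,S\rangle^4\mid\zeta=z]\lesssim e^{-c|z|}$. This is uniform in $u$, so we may let $u$ depend on $z$ and integrate. ∎

## 3. Basic Description of the New Algorithm

**Algorithm 1.** *Input:* an $\varepsilon$-corrupted sample of $X$.

1. Compute an initial unmixing matrix $W$ (Appendix A).
2. Apply the dual basis update of Lemma 5.1 for $O(\Lambda)$ rounds. Set $V=WX$.
3. For $m=1,\dots,d$:
   - Set $w_m=e_m$, and let $Y_i=\langle w_i,V\rangle$ for $i\le m$.
   - Fit a product of histograms to $(Y_1,\dots,Y_m)$ (Lemma 4.2).
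   - For each $i\le m$, compute one candidate correction per dyadic quantile (Lemma 6.4 and (6.6)).
   - For each $i\le m$, subtract from $w_i$ the candidate that minimizes (6.7).
4. Fit a product of histograms to $(\langle w_i,V\rangle)_{i\le d}$, and return its image in the original coordinates.

For sources with bounded Fisher information, step 3 is omitted and $w_i=e_i$.

### 3.1 Cost Analysis

The algorithm solves polynomially many semidefinite programs and eigenvalue problems of size $\mathrm{poly}(n,d,1/\varepsilon)$. All our bounds have constant-factor slack, so inverse-polynomial accuracy suffices after the normalization by (E1).

The same sample is used in every step, so we need uniform convergence. Every feature map $\phi$ below is computed from $(S,S')$ and $\mathrm{poly}(d/\varepsilon)$ real parameters, using $\mathrm{poly}(d/\varepsilon)$ arithmetic operations and comparisons. It also satisfies $\|\phi\|\le\mathrm{poly}(d/\varepsilon)(1+\|S\|+\|S'\|)^4$. A *weighting* of a measure is its product with a function that takes values in $[0,1]$.

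**Lemma 3.1.** *For some $n=\mathrm{poly}(d/(\varepsilon\xi))$, the following holds with probability $0.99$, simultaneously for all these feature maps. The moments of $\phi$ of order at most two under the clean sample and under the population agree within $\xi$. Moreover, every weighting of either measure has the same such moments, including total mass, as some weighting of the other, within $\xi$.*

*Proof.* Let $\Psi=(1,\phi)(1,\phi)^T$. The functions $\langle Q,\Psi\rangle_+$ with $\|Q\|_F\le1$ have polynomial pseudo-dimension [9], and an envelope of polynomial $L^2$ norm. Their empirical and population means therefore agree uniformly within $\xi/2$ [22, Theorem 2.14.1]. Taking $\pm Q$ gives the first claim.

As a function of $Q$, the mean of $\langle Q,\Psi\rangle_+$ is the support function of the convex set of weighted moments. The two sets are thus within Hausdorff distance $\xi$. ∎

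We take $\xi$ to be a sufficiently large power of $\varepsilon/d$, condition on this event, and suppress errors of order $\xi\cdot\mathrm{poly}(d/\varepsilon)$. Expectations below refer to a fresh draw, with all computed parameters held fixed.

## 4. Estimation with Approximately Known Second Moments

Split the coordinates of a feature map into blocks with known weights $\pi_l\ge0$, and set
$$\mathcal K=\Big\{a=(a_l):\ \max_l\|a_l\|\le1,\ \ \sum_l\pi_l\|a_l\|^2\le1\Big\}.$$
We use the reweighting method of [6], with a Grothendieck-type inequality in place of an eigenvalue computation. Related relaxations appear in robust learning from batches [4, 12].

**Lemma 4.1.** *Let $\varepsilon\le\varepsilon'\le\sqrt\varepsilon$, $L\ge1$ and $D\ge\varepsilon'L^2$. Suppose that under some coupling, the clean feature vector satisfies $\phi=\phi^0+\phi^1$ with probability at least $1-\varepsilon'$. Suppose a symmetric matrix $\Sigma$ is known such that, for all $a\in\mathcal K$, the variables $F=\langle a,\phi^0\rangle$ and $R=\langle a,\phi^1\rangle$ satisfy*
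$$\|F\|_\Lambda\lesssim L,\qquad L\,\mathbb E|R|+\mathbb ER^2\lesssim D,\qquad|a^T\Sigma a-\mathbb EF^2|\lesssim D.$$
*Then one can compute in polynomial time a weighted average $\hat\mu$ of the observed feature vectors with*
$$\sup_{a\in\mathcal K}|\langle a,\hat\mu-\mathbb E(\phi^0+\phi^1)\rangle|\lesssim\sqrt{\varepsilon'D}.$$

*Proof.* Let $\|M\|_*$ be the maximum of $\mathbb E\,x^TMy$ over random vectors with $\mathbb E\|x_l\|^2\le1$ and $\sum_l\pi_l\mathbb E\|x_l\|^2\le1$, and likewise for $y$. This is a semidefinite program. We claim that
$$\sup_{a,\tilde a\in\mathcal K}a^TM\tilde a\le\|M\|_*\le96\sup_{a,\tilde a\in\mathcal K}a^TM\tilde a.\tag{4.1}$$
The first inequality is immediate. For the second we follow the truncation argument in [23, Section 3.5]. Take a centered jointly Gaussian maximizer. Obtain $\tilde x$ by zeroing the blocks with $\|x_l\|^2>48\,\mathbb E\|x_l\|^2$, and define $\tilde y$ similarly. Then $\tilde x,\tilde y\in\sqrt{48}\,\mathcal K$. Since $\mathbb E\|x_l\|^4\le3(\mathbb E\|x_l\|^2)^2$, we have $\mathbb E\|x_l-\tilde x_l\|^2\le\mathbb E\|x_l\|^2/16$. In the identity
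$$x^TMy=\tilde x^TM\tilde y+(x-\tilde x)^TMy+\tilde x^TM(y-\tilde y),$$
the last two terms therefore have expectation at most $\|M\|_*/4$ each. This proves (4.1).

Among weightings of the corrupted sample with mass at least $1-4\varepsilon'$, choose one whose second moment matrix is closest to $\Sigma$ in $\|\cdot\|_*$. This is a convex program. Return the normalized mean of this weighting.

Let $P$ be the law of $\phi^0+\phi^1$, fix $a\in\mathcal K$, and write $G=\langle a,\cdot\rangle$. For a large constant $C$, we have $\Pr(|F|>CL)\le\varepsilon$. By (2.2),
$$\mathbb E|FR|\le CL\,\mathbb E|R|+\|F\mathbf 1_{|F|>CL}\|_2\|R\|_2\lesssim D.$$
Thus $|\mathbb E_PG^2-a^T\Sigma a|\lesssim D$.

By Lemma 3.1, every admissible weighting has the moments of a measure $P-Q_-+Q_+$, where $0\le Q_-\le P$, $Q_+\ge0$, and both have mass $O(\varepsilon')$. By (2.2), $\int G^2\,dQ_-\lesssim\varepsilon'L^2+\mathbb ER^2\lesssim D$. Hence every admissible weighting gives $G$ a second moment of at least $a^T\Sigma a-O(D)$.

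Now match the population restricted to $\{\phi=\phi^0+\phi^1\}$ by a weighting of the clean sample, and give the replaced points weight zero. The result is admissible and gives $G$ a second moment of at most $\mathbb E_PG^2$, for every $a$. By polarization and (4.1), the optimal value of the program is $O(D)$.

It follows that $\int G^2\,dQ_+\lesssim D$ for the minimizer. Cauchy–Schwarz gives $\int|G|\,dQ_\pm\lesssim\sqrt{\varepsilon'D}$. Normalization adds an error of $O(\varepsilon'(L+\sqrt D))=O(\sqrt{\varepsilon'D})$. ∎

### 4.1 Learning Product Distributions

For general binary products, [6] gives TV error $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. We need a nearly linear bound for large alphabets, and derive it from the above lemma.

**Lemma 4.2.** *Let $\varepsilon\le\varepsilon'\le\sqrt\varepsilon$. Suppose a known affine image $Y$ of $X$, of dimension at most $d$, is within TV distance $\varepsilon'$ of a product of densities. Suppose each density has mean, subexponential norm and variation $\int|f'|$ bounded by a constant. Then one can compute a product of histograms within TV distance $O(\varepsilon'\Lambda^2)$ of that product.*

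*Proof.* Divide $[-C\log(d/\varepsilon),C\log(d/\varepsilon)]$ into cells of width $\varepsilon/d$, and assign outside points to the nearest cell. Each density is within $O(\varepsilon/d)$ of its histogram. It suffices to learn the discrete product $q=\bigotimes_iq_i$.

Set $\eta=C_0\varepsilon'\Lambda^2$, and add the coordinates one at a time. Suppose the previous coordinates have been learned within $\eta$. Appending the empirical marginal of the next one gives a product $\hat q$ within $2\eta$ of $q$ on the current coordinates. We show how to restore the error to $\eta$.

Use scalar blocks $\phi_{ic}=\mathbf 1[Y_i\in c]-\hat q_{ic}$ with weights $\hat q_{ic}$, where $c$ ranges over cells. For $a\in\mathcal K$, the variable $F=\langle a,\phi\rangle$ is a sum of bounded independent terms under both $q$ and $\hat q$. Its variance is $O(1)$ under both, by (2.3). Its mean is zero under $\hat q$. Since the laws are close, Chebyshev's inequality shows that its mean is $O(1)$ under $q$.

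Bernstein's inequality now gives $\|F\|_\Lambda\lesssim\Lambda$ under both laws. By coupling and (2.2), $|\mathbb E_qF^2-\mathbb E_{\hat q}F^2|\lesssim\eta\Lambda^2$. Apply Lemma 4.1 with $\phi^0$ drawn under $q$, $\phi^1=0$, $L=\Lambda$ and $D=\eta\Lambda^2$. The weighted marginals $\tilde q_i$ are probability vectors, and $x_{ic}=\tilde q_{ic}-q_{ic}$ satisfies
$$\sup_{a\in\mathcal K}|\langle a,x\rangle|\lesssim\Lambda\sqrt{\varepsilon'\eta}.$$

Let $\nu$ be a large constant multiple of $\Lambda\sqrt{\varepsilon'\eta}$. Let $a_{ic}$ be $x_{ic}/(\nu q_{ic})$ clipped to $[-1,1]$, with $0/0=0$, and put $s=\sum q_{ic}a_{ic}^2$. By (2.3), $a\in O(\max(1,\sqrt s))\,\mathcal K$. Hence
$$\nu s\le\langle a,x\rangle\le\tfrac\nu2\max(1,\sqrt s).$$
This forces $s\le1$ and $\langle a,x\rangle\le\nu$. Write $x=x^{(1)}+x^{(2)}$, where $x^{(1)}$ consists of the clipped entries. Then
$$\sum|x^{(1)}_{ic}|\le\nu,\qquad\sum (x^{(2)}_{ic})^2/q_{ic}\le\nu^2,\qquad|x^{(2)}_{ic}|\le\nu q_{ic}.$$
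The vectors $q_i^\circ=q_i+x_i^{(2)}-(\sum_cx^{(2)}_{ic})q_i$ are probability vectors. They satisfy $\sum_i\chi^2(q_i^\circ\|q_i)\le\nu^2$ and $\sum_id_{TV}(q_i^\circ,\tilde q_i)\le\nu$. Therefore $d_{TV}(\bigotimes_i\tilde q_i,q)\lesssim\nu\lesssim\eta/\sqrt{C_0}$. For large $C_0$, this distance is at most $\eta$. ∎

## 5. Convergence Rate for the Unmixing Matrix

We say that $W$ has *error $\eta$* if, after permuting the sources and changing their signs,
$$B=WA=\Gamma+\Delta,\qquad\|\Gamma-I\|\le\eta,\qquad\|\Delta\|_F\le\eta,$$
where $\Gamma$ is the diagonal part of $B$.

In Lemma 5.1 and Appendix A, we replace $X$ by $(X-X')/\sqrt2$. This preserves $A$ and makes the sources symmetric, with fourth cumulants $|\kappa_i|\ge\gamma/2$. For $r\in\{1,3\}$ and any matrix $N$, Lemma 2.1 and independence of the diagonal terms show that
$$\sum_{i,j}N_{ij}S_i^rS_j\ \text{ has variance }O(\|N\|_F^2)\text{ and mean }O\Big(\sum_i|N_{ii}|\Big).\tag{5.1}$$

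**Lemma 5.1.** *There are constants $c,C$ such that, given $W$ with error $\eta\in[C\varepsilon\Lambda^5,c]$, one can compute a matrix with error $\eta/2$.*

*Proof.* Let $Y=WX$. Take the single block $\phi=(Y_i^rY_j)_{i\ne j,\,r\in\{1,3\}}$ with weight one, and let $\phi^0$ be the same vector with $S$ in place of $Y$. If $M$ has zero diagonal, rows $M_i$ and $\|M\|_F\le1$, then
$$\sum_{i,j}M_{ij}(Y_i^rY_j-S_i^rS_j)=\sum_i(Y_i^r-\Gamma_{ii}^rS_i^r)\langle M_i,Y\rangle+\sum_{i,j}N_{ij}S_i^rS_j,$$
where $N=\Gamma^rMB-M$. By the inequalities of Minkowski and Hölder, the first sum has $L^2$ norm $O(\sum_i\|\Delta_i\|\|M_i\|)=O(\eta)$. Also $\|N\|_F\lesssim\eta$ and $\sum_i|N_{ii}|\lesssim\sum_i|(M\Delta)_{ii}|\le\eta$. By (5.1), $\|\langle a,\phi-\phi^0\rangle\|_2\lesssim\eta$ for $a\in\mathcal K$. Lemma 2.1 gives $\|\langle a,\phi^0\rangle\|_\Lambda\lesssim\Lambda^5$.

The second moment matrix of $\phi^0$ is block diagonal, with one $4\times4$ block for each pair $\{i,j\}$. Its entries are products of source moments of order at most six. Clipping $Y_i$ at $\pm O(\Lambda)$ and averaging its $r$th power estimates $\mathbb EY_i^r$ within $O(\varepsilon\Lambda^r)$, and $\mathbb EY_i^r=\mathbb ES_i^r+O(\eta)$. So Lemma 4.1 applies with $\varepsilon'=\varepsilon$, $L=\Lambda^5$ and $D=\eta\Lambda^5$. It estimates $\mathbb E\phi$ within $O(\sqrt{\varepsilon\eta\Lambda^5})$ in Euclidean norm.

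The dual basis contraction is
$$\mathbb EY_i^3Y_j-3\,\mathbb EY_i^2\,\mathbb EY_iY_j=\big(B\operatorname{diag}(\kappa)(\Gamma^3+\Delta^{\circ3})^T\big)_{ji}.$$
Here $\mathbb EY_i^2=1+O(\eta)$, and the off-diagonal part of $\mathbb EYY^T$ has Frobenius norm $O(\eta)$. Thus the off-diagonal entries $\mathbb EY_i^3Y_j-3\mathbb EY_iY_j$ equal $\kappa_i\Delta_{ji}$ up to a total Frobenius error of $O(\eta^2)$. Dividing their estimates by the estimates of $\kappa_i$ gives $\hat\Delta$ with
$$\|\hat\Delta-\Delta\|_F\lesssim\eta^2+\sqrt{\varepsilon\eta\Lambda^5}.$$
Replace $W$ by $(I+\hat\Delta)^{-1}W$. The new $B$ is $\Gamma+(I+\hat\Delta)^{-1}(\Delta-\hat\Delta\Gamma)$. Its off-diagonal part has Frobenius norm at most $\eta/4$, for suitable $c$ and $C$. Finally, divide each row by its estimated standard deviation. The diagonal entries become $1+O(\eta^2+\varepsilon\Lambda^2)$. ∎

**Theorem 5.2.** *Under (2.1), a polynomial-time algorithm computes, with probability at least $0.9$, a matrix $W$ with error $\beta=O(\varepsilon\Lambda^5)$.*

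*Proof.* Appendix A gives error $O(\sqrt\varepsilon)$. Apply Lemma 5.1 for $O(\Lambda)$ rounds. ∎

### 5.1 Convergence in Total Variation for Smooth Sources

We return to the original, unsymmetrized sources. The next lemma separates the part of each density that contributes in $\ell_2$ from the part that contributes in $\ell_1$.

**Lemma 5.3.** *Suppose the distributional derivative of each source density splits as $f_i'=-\rho_if_i+\mu_i$, where $\mu_i$ is a signed measure of total variation $|\mu_i|$. Suppose $\int|x|\,|f_i'|\lesssim1$. Let $\Delta$ have zero diagonal, row norms $t_i$, and $\|\Delta\|_F\le1/2$. Then*
$$d_{TV}((I+\Delta)S,S)\lesssim\Big(\sum_it_i^2\,\mathbb E\rho_i(S_i)^2\Big)^{1/2}+\sum_it_i|\mu_i|+\sum_it_i^2.$$

*Proof.* Let $u$ be smooth and compactly supported, with $|u|\le1$. For $s\in[0,1]$, put $u_s(x)=u((I+s\Delta)x)$ and $M=\Delta(I+s\Delta)^{-1}$. Then
$$\frac d{ds}\mathbb Eu_s(S)=\mathbb E\langle\nabla u_s(S),MS\rangle.$$
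Row $i$ of $M$ has norm at most $2t_i$. Since $M=\Delta-s\Delta(I+s\Delta)^{-1}\Delta$, we also have $\sum_i|M_{ii}|\le2\|\Delta\|_F^2$.

Integrate by parts in each coordinate. The diagonal entries contribute $O(\sum_i|M_{ii}|)$. With $L_i=\sum_{j\ne i}M_{ij}S_j$, the remaining entries contribute at most
$$\mathbb E\Big|\sum_i\rho_i(S_i)L_i\Big|+\sum_i|\mu_i|\,\mathbb E|L_i|.$$
As $\int f_i'=0$, we have $|\mathbb E\rho_i(S_i)|\le|\mu_i|$. So centering the $\rho_i$ costs $O(\sum_it_i|\mu_i|)$, and Lemma 2.1 bounds the centered sum. Integrate over $s$ and take the supremum over $u$. ∎

**Theorem 5.4.** *Assume (2.1), and that each source has Fisher information at most $C_S$. Then a polynomial-time algorithm learns the law of $X$ within TV distance $O(\varepsilon\Lambda^7)$, with probability at least $0.9$.*

*Proof.* By Cauchy–Schwarz, $\int|f_i'|$ and $\int|xf_i'|$ are bounded. Take $W$ from Theorem 5.2, and apply Lemma 5.3 to $\Gamma^{-1}\Delta$ with $\mu_i=0$. It shows that $WX$ is within $O(\beta)$ of a product law. Apply Lemma 4.2. ∎

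## 6. Log-Concave Sources

A log-concave source may have infinite Fisher information, and then Frobenius accuracy is insufficient. We now analyze step 3 of Algorithm 1. We fix a small constant $\alpha$, then a large constant $C_1$, and then assume $\varepsilon$ is sufficiently small. Implied constants do not depend on $C_1$, and depend on $\alpha$ only when written $\lesssim_\alpha$. Set
$$\delta=C_1\varepsilon\Lambda^8,\qquad K=\lceil\log_2(d/\varepsilon)\rceil.$$

Write $V=WX=BS+Wb$, where $\|B-I\|\le2\beta$. Let $\chi_i$ be the norm of the off-diagonal part of column $i$ of $B$, so that $\sum_i\chi_i^2\le\beta^2$.

Each $w_i$ has $i$th entry one. Let $w_i^*$ be the vector with $i$th entry one for which $B^Tw_i^*$ is a multiple of $e_i$. Then $\|w_i^*-e_i\|\lesssim\beta$. Put $r_i=w_i-w_i^*$ and $\tau_i=\|r_i\|$, and let $\omega_i$ be the function of Section 2.3 for $S_i$.

Fix a round $m$. Sums over $i$ now run over $i\le m$. In Lemmas 6.1–6.5 we assume
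$$\sum_i\omega_i(\tau_i/\delta)\le1/8.\tag{6.1}$$
Since $p_2=1/4$, this forces $\tau_i/\delta<\ell_2$ in both tails. Lemma 2.2(c) then gives $\sum_i\tau_i^2\lesssim\delta^2$ and $\sum_i\omega_i(\tau_i)\lesssim\delta$. We decompose
$$Y_i=U_i+Z_i,\qquad U_i=\sigma_iS_i+\text{const},\qquad Z_i=\langle z_i,S\rangle,\qquad z_i=(B^Tr_i)_{-i}.$$
Here $\sigma_i=1+O(\beta)$ and $\|z_i-r_i\|\le2\beta\tau_i$. Let $q_i$ be the law of $U_i$.

**Lemma 6.1.** *The law of $(Y_1,\dots,Y_m)$ is within TV distance $O(\delta)$ of $\bigotimes_iq_i$.*

*Proof.* Fix $i$ with $t=\tau_i/\delta>0$. In each tail, let $k^*$ be the last level with $\ell_{k^*}\ge t$, possibly infinite. Let $\rho_i=-f_i'/f_i$ between the two quantiles $s_{k^*}$ and zero outside, and let $\mu_i$ be the rest of $f_i'$. Lemma 2.2(a) gives $t^2\,\mathbb E\rho_i^2\lesssim\omega_i(t)$.

By unimodality and Lemma 2.2(b), the variation of $f_i$ beyond $s_{k^*}$ is $O(p_{k^*}/t)$. This is zero if $k^*$ is infinite. Otherwise $\ell_{k^*+1}<t$, so $p_{k^*}\le2\omega_i(t)$. Hence $t|\mu_i|\lesssim\omega_i(t)$.

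Apply Lemma 5.3 to the matrix with rows $z_i/\sigma_i$ for $i\le m$ and zero rows otherwise. By (6.1), each of its three terms is $O(\delta)$. ∎

### 6.1 Corrections from Dyadic Quantiles

By Lemmas 6.1 and 4.2, we can compute $\bigotimes_i\hat q_i$ within $O(\delta\Lambda^2)$ of $\bigotimes_iq_i$. For $1\le k\le K$, let $b_k$ be the upper $p_k$-quantile of $\hat q_i$, using the same median for both tails. We suppress the index $i$ on quantities attached to a level.

For $k\ge2$, put $\hat\ell_k=b_k-b_{k-1}$. Let $\psi_k$ be the ramp that equals zero below $b_{k-1}$, equals one above $b_k$, and is linear in between. Set $\psi_{K+1}=0$.

The extreme quantiles may be wrong. For the analysis only, define
$$\theta_i=9\alpha^{-2}\big(h^2(q_i,\hat q_i)+\omega_i(\tau_i)\big)+\chi_i^2+p_K.$$
By (2.3),
$$\sum_i\theta_i\lesssim_\alpha\delta\Lambda^2.\tag{6.2}$$
Let $k_i$ be the last level with $p_{k_i}\ge\theta_i$. Then $2\le k_i\le K$ and $p_{k_i}<2\theta_i$. For $k\le k_i$,
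$$|\Pr(U_i>b_k)-p_k|\le\alpha p_k,\qquad\hat\ell_k\asymp\ell_k,\qquad\tau_i\le\alpha\ell_k.\tag{6.3}$$
The first bound, which includes $k=1$, follows from $|\sqrt{\Pr(U_i>b_k)}-\sqrt{p_k}|\le h(q_i,\hat q_i)$. The second follows from the first and Lemma 2.2(b). The third follows from $p_k\min(1,\tau_i^2/\ell_k^2)\le\omega_i(\tau_i)\le\alpha^2p_k$.

**Lemma 6.2.** *For $2\le k\le k_i$, with the sign of the covariance reversed in the lower tail,*
$$\Big\|\frac{\hat\ell_k}{p_k}\operatorname{Cov}(\psi_k(Y_i),V_{-i})-r_i\Big\|\lesssim\alpha\tau_i+\chi_i\ell_kp_k^{-1/4}.$$

*Proof.* Let $u(z)=\mathbb E\psi_k(U_i+z)$. By (6.3) and Lemma 2.2(b),
$$u'(z)=\frac{\Pr(b_{k-1}<U_i+z\le b_k)}{\hat\ell_k}=\frac{p_k}{\hat\ell_k}\Big(1+O\Big(\alpha+\frac{|z|}{\ell_k}e^{C|z|/\ell_k}\Big)\Big).$$
For $j\ne i$, resampling $S_j$ gives
$$\operatorname{Cov}(\psi_k(Y_i),S_j)=\frac{z_{ij}}2\,\mathbb E\Big[(S_j-S_j')^2\int_0^1u'\big(Z_i+tz_{ij}(S_j'-S_j)\big)\,dt\Big].$$
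The argument of $u'$ has subexponential norm $O(\alpha\ell_k)$. For small $\alpha$, the covariance is therefore $z_{ij}(p_k/\hat\ell_k)(1+O(\alpha))$.

The same shift bound gives $\Pr(Y_i>b_{k-1})\lesssim p_k$, so $|\operatorname{Cov}(\psi_k(Y_i),S_i)|\lesssim p_k^{3/4}$ by Hölder's inequality. In $V_{-i}$, the coefficient vector of $S_i$ has norm $\chi_i$. The claim follows from $\|B-I\|\le2\beta\le\alpha$. ∎

### 6.2 Joint Estimation of the Corrections

The covariances in Lemma 6.2 must be estimated jointly, since otherwise the same outliers could damage every row. Let $\bar V=V-V'$. For each row $i$, each tail and each $2\le k\le K$, take the block
$$\phi_{ik}=\big[(\psi_k-\psi_{k+1})(Y_i)-(\psi_k-\psi_{k+1})(Y_i')\big]\,\bar V_{-i},\qquad\pi_{ik}=p_k.$$
For $a\in\mathcal K$, we may assume that the $i$th entry of $a_{ik}$ is zero. Put $c_{ik}=a_{ik}-a_{i,k-1}$ with $a_{i1}=0$, and $g_i=\sum_kc_{ik}\psi_k$. Then
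$$\langle a,\phi\rangle=\sum_i\langle g_i(Y_i)-g_i(Y_i'),\bar V\rangle.$$
The function $g_i$ interpolates the values $a_{ik}$ linearly. Consequently,
$$\|g_i\|\le1,\qquad\|c_{ik}\|\le2,\qquad\sum_{i,k}p_k\|c_{ik}\|^2\lesssim1,\qquad\sum_i\big(\mathbb E_{\hat q_i}+\mathbb E_{q_i}\big)\|g_i\|^2\lesssim1,\tag{6.4}$$
where the last bound uses (2.3).

For $j\le m$, let $H_j$ be $U_j-U_j'$ clipped at $\pm C\Lambda$. For $j>m$, let $H_j=S_j-S_j'$. Define $\phi^0$ by
$$\langle a,\phi^0\rangle=\sum_i\langle\bar g_i,H\rangle,\qquad\bar g_i=g_i(U_i)-g_i(U_i').$$

Treating the dependence among the $Y_i$ as additional corruption would give error at least $\delta$, and hence no progress. The next lemma gives finer control of this dependence.

**Lemma 6.3.** *There is a random variable $N\ge0$, the same for all $a\in\mathcal K$, with the following property. For each $a\in\mathcal K$, we can write $\langle a,\phi-\phi^0\rangle=R_1+R_2$ and find $N_a\ge0$ such that*
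$$R_1^2\lesssim NN_a,\qquad\mathbb EN+\mathbb EN^2+\mathbb EN_a\lesssim_\alpha\delta\Lambda^2,\qquad\|R_2\|_2\lesssim\beta.$$

*Proof.* Take $R_2=\sum_i\langle\bar g_i,\bar V-H\rangle$. With $\bar S=S-S'$, write $\bar V-H=(B-I)\bar S+(\bar S-H)$. Each $\bar S_j-H_j$ is centered and has $L^2$ norm $O(\beta)$. By Lemma 2.1 and (6.4), the terms that involve two distinct sources have total $L^2$ norm $O(\beta)$. The remaining terms are independent over $i$ and bounded by $\chi_i\|\bar g_i\|\,|\bar S_i|$. Their sum has mean $O(\beta)$ by Cauchy–Schwarz, and variance $O(\beta^2)$.

The rest, $R_1$, consists of $\sum_i\langle g_i(Y_i)-g_i(U_i),\bar V\rangle$ and its primed counterpart. It suffices to treat the first sum, and then add the two versions of $N$ and of $N_a$. Rows with $z_i=0$ contribute nothing and are omitted.

*Pointwise bound.* For $k\le k_i$, define
$$\xi_k=\min\big(1,e^{C_2(U_i-b_{k-1})/\ell_k}\big),\qquad\zeta_i=Z_i/\|z_i\|,\qquad\Pi_i=(1+|\zeta_i|)\,e^{2C_2\alpha|\zeta_i|}.$$
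For a large absolute constant $C_2$, integrating the tail bound of Lemma 2.2(b) gives $\mathbb E\xi_k\lesssim p_k$. The variable $\Pi_i$ is independent of $S_i$. For small $\alpha$, it satisfies $\mathbb E\Pi_i^2+\mathbb E\|\nabla_S\Pi_i\|^2\lesssim1$.

If $U_i$ or $Y_i$ exceeds $b_{k-1}$, then $\xi_ke^{C_2|Z_i|/\ell_k}\ge1$. With $x_k=\tau_i/(\delta\ell_k)$, (6.3) therefore gives
$$|\psi_k(Y_i)-\psi_k(U_i)|\lesssim\delta x_k\,\xi_k\Pi_i.$$
In each tail, the levels above $k_i$ contribute a vector $u_i$ to $g_i(Y_i)-g_i(U_i)$. It has norm at most $4$, and vanishes unless $\xi_{k_i}\Pi_i\ge1$. Cauchy–Schwarz now gives the pointwise bound with
$$N=\sum_i\Pi_in_i,\qquad n_i=\xi_{k_i}+\delta\sum_{k\le k_i}x_k\min(1,x_k)\,\xi_k,$$
$$N_a=\sum_i\Pi_i\Big(\xi_{k_i}\langle u_i,\bar V\rangle^2+\delta\sum_{k\le k_i}\max(1,x_k)\,\xi_k\langle c_{ik},\bar V\rangle^2\Big),$$
where the terms with $\xi_{k_i}$ are also summed over both tails.

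*First moments.* For $k\le k_i$, we have $x_k\le1/\delta$. Grouping the $x_k$ dyadically and using Lemma 2.2(c),
$$\sum_{k\le k_i:\,x_k\ge1}p_kx_k\le\sum_{0\le j\le\log_2(1/\delta)}2^{j+1}\omega_i(2^{-j}\tau_i/\delta)\lesssim\Lambda\,\omega_i(\tau_i/\delta).\tag{6.5}$$
Together with (6.1) and (6.2), this gives $\mathbb EN\lesssim\sum_i\mathbb En_i\lesssim_\alpha\delta\Lambda^2$.

Conditionally on $S_i$, the $L^4$ norm of $\langle c_{ik},\bar V\rangle$ is $O(\|c_{ik}\|(1+\chi_i|S_i|))$. Under the same conditioning, $u_i$ is a function of $\zeta_i$. Lemma 2.3, applied to the sources other than $S_i$, bounds the conditional $L^4$ norm of $\langle u_i,\bar V\rangle$ by $O(1+\chi_i|S_i|)$. Since $\chi_i^2\le p_k$, we have $\mathbb E[\xi_k(1+\chi_i^2S_i^2)]\lesssim p_k$. By (6.4) and (6.5),
$$\mathbb EN_a\lesssim\sum_i\theta_i+\delta\sum_i\sum_{k\le k_i}p_k\max(1,x_k)\|c_{ik}\|^2\lesssim_\alpha\delta\Lambda^2.$$

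*Second moment of $N$.* Cauchy–Schwarz gives $\sum_{k\le k_i}\tau_i/\ell_k\lesssim(\omega_i(\tau_i)/p_{k_i})^{1/2}\le1$. Thus $n_i\lesssim1$ and $\mathbb En_i^2\lesssim\mathbb En_i$.

Let $\bar n_i=n_i-\mathbb En_i$, which is a function of $S_i$. Let $D_j$ be the operator that subtracts the expectation over $S_j$. For $i\ne j$,
$$\mathbb E[\bar n_i\Pi_i\,\bar n_j\Pi_j]=\mathbb E[(\bar n_iD_j\Pi_i)(\bar n_jD_i\Pi_j)],$$
because each discarded term integrates to zero over $S_i$ or $S_j$. The one-dimensional Poincaré inequality gives $\sum_j\|D_j\Pi_i\|_2^2\lesssim1$. Since $\bar n_i$ is independent of $\Pi_i$ and $D_j\Pi_i$,
$$\Big\|\sum_i\bar n_i\Pi_i\Big\|_2^2\le\sum_i\|\bar n_i\|_2^2\Big(\|\Pi_i\|_2^2+\sum_j\|D_j\Pi_i\|_2^2\Big)\lesssim\sum_i\mathbb En_i.$$
Also $\|\sum_i(\mathbb En_i)\Pi_i\|_2\lesssim\sum_i\mathbb En_i\le1$. Hence $\mathbb EN^2\lesssim_\alpha\delta\Lambda^2$. ∎

**Lemma 6.4.** *One can compute $\hat\mu$ with $\sup_{a\in\mathcal K}|\langle a,\hat\mu-\mathbb E\phi\rangle|\le\alpha\delta$.*

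*Proof.* Let $\Sigma$ be the second moment matrix that $\phi^0$ would have if all $U_i,U_i'$ were drawn independently from $\hat q_i$. It depends on the variables $H_j$ with $j>m$ only through their mean $0$ and variance $2$. It can therefore be computed from the histograms by integrals in at most two variables.

By Lemma 2.1 and (6.4), $F=\langle a,\phi^0\rangle$ satisfies $\|F\|_\Lambda\lesssim\Lambda^3$ under both the true and the fitted law. These laws are within $O(\delta\Lambda^2)$, so (2.2) gives $|a^T\Sigma a-\mathbb EF^2|\lesssim\delta\Lambda^8$.

Set $\phi^1=(\phi-\phi^0)\mathbf 1[N\le\Lambda^6]$. By Lemma 6.3,
$$\Pr(N>\Lambda^6)\lesssim_\alpha\delta\Lambda^{-10}=C_1\varepsilon\Lambda^{-2},$$
so this probability is at most $\varepsilon$. The variable $R=\langle a,\phi^1\rangle$ satisfies $\mathbb E|R|\lesssim_\alpha\delta\Lambda^2$ and $\mathbb ER^2\lesssim_\alpha\delta\Lambda^8$. Lemma 4.1, with $\varepsilon'=\varepsilon$, $L=\Lambda^3$ and $D=\delta\Lambda^8$, estimates $\mathbb E(\phi^0+\phi^1)$ with error $\lesssim_\alpha\delta/\sqrt{C_1}$. Finally,
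$$|\mathbb E\langle a,\phi-\phi^0-\phi^1\rangle|\lesssim\big(\Lambda^{-6}\,\mathbb EN^2\cdot\mathbb EN_a\big)^{1/2}+\beta\lesssim_\alpha\delta/\Lambda.$$
Both errors are at most $\alpha\delta/2$, by the choice of $C_1$ and $\varepsilon$. ∎

### 6.3 Selecting a Correction

Within each tail, $\hat M_{ik}=\frac12\sum_{l\ge k}\hat\mu_{il}$ estimates $\operatorname{Cov}(\psi_k(Y_i),V_{-i})$. The candidate corrections are
$$\hat r_{ik}=\pm(\hat\ell_k/p_k)\,\hat M_{ik},\tag{6.6}$$
with the minus sign in the lower tail. The algorithm does not know which levels are reliable. It chooses the candidate $\tilde r_i$ that minimizes
$$\mathcal L_i(r)=\sum_{k\le K}p_k\min\Big(1,\frac{\|\hat r_{ik}-r\|^2}{\delta^2\hat\ell_k^2}\Big),\tag{6.7}$$
and replaces $w_i$ by $w_i-\tilde r_i$. The $i$th entry of $w_i$ is unchanged.

**Lemma 6.5.** *The new errors satisfy $\sum_i\omega_i(\|r_i-\tilde r_i\|/\delta)\le1/16$.*

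*Proof.* Let $E_{ik}=\hat M_{ik}-\operatorname{Cov}(\psi_k(Y_i),V_{-i})$. We first show that
$$\Xi:=\sum_{i,k}p_k\min\Big(1,\frac{\|E_{ik}\|^2}{\delta^2p_k^2}\Big)\lesssim\alpha.$$
Let $c_{ik}$ be the projection of $E_{ik}/(\delta p_k)$ onto the unit ball. Then $\Xi=\sum p_k\|c_{ik}\|^2$ and $\langle c_{ik},E_{ik}\rangle\ge\delta p_k\|c_{ik}\|^2$.

In each row and tail, find the first level $k^*$ with $\sum_{k\le k^*}\|c_{ik}\|\ge1$, if there is one, and set the later $c_{ik}$ to zero. The discarded terms total at most $p_{k^*}$. By Cauchy–Schwarz, $p_{k^*}\le2\sum_{k\le k^*}p_k\|c_{ik}\|^2$. So the remaining sum $s=\sum p_k\|c_{ik}\|^2$ is at least $\Xi/3$.

The partial sums $a_{il}=\sum_{k\le l}c_{ik}$ within a tail have norm at most $2$, and
$$\sqrt{p_l}\,\|a_{il}\|\le\sum_{k\le l}2^{-(l-k)/2}\sqrt{p_k}\,\|c_{ik}\|.$$
By Young's convolution inequality, $\sum p_l\|a_{il}\|^2\lesssim s$. Thus $a\in O(\max(1,\sqrt s))\,\mathcal K$, and Lemma 6.4 yields
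$$\delta s\le\sum_{i,k}\langle c_{ik},E_{ik}\rangle=\tfrac12\langle a,\hat\mu-\mathbb E\phi\rangle\lesssim\alpha\delta\max(1,\sqrt s).$$
Hence $\Xi\le3s\lesssim\alpha$.

Next we bound the loss at the true correction. Use Lemma 6.2 for $k\le k_i$, and bound the other terms of (6.7) by their total weight $O(\theta_i)$. This gives
$$\sum_i\mathcal L_i(r_i)\lesssim\sum_i\Big(\omega_i(\alpha\tau_i/\delta)+\frac{\chi_i^2}{\delta^2}\sum_k\sqrt{p_k}+\theta_i\Big)+\Xi\lesssim\alpha.$$
The last step uses Lemma 2.2(c) and (6.1), and the fact that $\beta/\delta$ and $\sum_i\theta_i$ tend to zero with $\varepsilon$.

Let $\hat r$ be the candidate closest to $r_i$. Then $\|\hat r_{ik}-\hat r\|\le2\|\hat r_{ik}-r_i\|$ for every $k$, so $\mathcal L_i(\tilde r_i)\le\mathcal L_i(\hat r)\le4\mathcal L_i(r_i)$. The triangle inequality at each level $k\le k_i$ gives
$$\omega_i(\|r_i-\tilde r_i\|/\delta)\lesssim\mathcal L_i(r_i)+\mathcal L_i(\tilde r_i)+\theta_i.$$
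The sum over $i$ is $O(\alpha)$, which is at most $1/16$ for small $\alpha$. ∎

One round thus halves the bound in (6.1), which leaves room to add the next row.

**Theorem 6.6.** *Let $X=AS+b$, where $A$ is invertible and the $S_i$ are independent and log-concave, with mean zero, variance one and $|\mathbb ES_i^4-3|\ge\gamma$. Given $\gamma$, $\varepsilon\in(0,1/2)$ and an $\varepsilon$-corrupted sample of size $\mathrm{poly}(d/\varepsilon)$, Algorithm 1 runs in polynomial time. With probability at least $0.9$, it returns an ICA model $\hat X$ with*
$$d_{TV}(\hat X,X)\le C_\gamma\,\varepsilon\log^{10}(1/\varepsilon).$$
*The constant $C_\gamma$ depends only on $\gamma$, and the degrees of the polynomials are absolute constants.*

*Proof.* We condition on the success of Lemma 3.1, of (E1), and of the randomized steps in Appendix A. The remaining steps are deterministic.

We claim that the sum in (6.1) is at most $1/16$ after every round. A newly added row has $\tau_m\lesssim\beta$. By Lemma 2.2(c), it contributes $O(\beta/\delta)\le1/16$. So (6.1) holds at the start of the round, and Lemma 6.5 proves the claim by induction.

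After round $d$, the map from $X$ to $Y$ is invertible, since $\sigma_i=1+O(\beta)$ and $\sum_i\|z_i\|^2\lesssim\delta^2$. By Lemma 6.1, $Y$ is within $O(\delta)$ of a product of log-concave laws. Lemma 4.2 learns that product within $O(\delta\Lambda^2)=O(\varepsilon\Lambda^{10})$. Inverting the affine map preserves TV distance. ∎

## 7. Conclusion

We have shown that ICA models with unknown log-concave sources and a kurtosis gap can be learned from corrupted data in polynomial time, with TV error optimal up to a power of $\log(1/\varepsilon)$. The same holds for subexponential sources with bounded Fisher information and a kurtosis gap. We have not optimized the logarithmic exponent or the polynomial sample size. Determining the best exponent, and replacing the kurtosis gap by a condition on higher cumulants, are left for future work.

## Appendix A. Computing the Initial Guess

We compute $W$ with $\|WA-I\|_F\lesssim\sqrt\varepsilon$, up to a signed permutation of the sources. We use the symmetrized model of Section 5. Each randomized subroutine is run with inverse-polynomial failure probability.

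**Whitening.** By (5.1), the entries of $XX^T$ form a vector with bounded covariance. So (E2) estimates $AA^T$ within $O(\sqrt\varepsilon)$ in Frobenius norm. After whitening with this estimate, $\|A-O\|_F\lesssim\sqrt\varepsilon$ for an orthogonal matrix $O$ with columns $o_i$.

**The span of the matrices $o_io_i^T$.** For symmetric $M$, let $Q_M=X^TMX-\operatorname{tr}M$. Write $P\preceq\tilde P$ if $\tilde P-P$ is a sum of squares of polynomials in $M$. We need the following hypercontractive inequality, of the type studied in [1]:
$$\mathbb EQ_M^4\preceq C\|M\|_F^4.\tag{A.1}$$
Jensen's inequality for fourth powers holds in this order, since
$$\mathbb EP^4-(\mathbb EP)^4=\operatorname{Var}(P^2)+\operatorname{Var}(P)\big(\mathbb EP^2+(\mathbb EP)^2\big).$$
With $N=A^TMA$, we may therefore treat separately the three parts of
$$Q_M=\langle M,AA^T-I\rangle+\sum_iN_{ii}(S_i^2-1)+4\,\mathbb E_I\sum_{i\in I,\,j\notin I}N_{ij}S_iS_j,$$
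and fix the random set $I$. The first part is a linear form of bounded norm. For independent centered $\xi_i$ with bounded fourth moments, comparing coefficients gives $\mathbb E(\sum_iu_i\xi_i)^4\preceq C\|u\|^4$. This handles the second part. It also reduces the third to $\sum_{i,k\in I}\mathbb E\langle N_i,S\rangle^2\langle N_k,S\rangle^2$, where $N_i$ is row $i$ restricted to the complement of $I$. Each summand equals
$$\|N_i\|^2\|N_k\|^2+2\langle N_i,N_k\rangle^2+\sum_{j\notin I}\kappa_jN_{ij}^2N_{kj}^2\preceq C\|N_i\|^2\|N_k\|^2,$$
by Lagrange's identity. Since $\|N\|_F^4\preceq C\|M\|_F^4$, this proves (A.1).

By semidefinite programming, find a weighting of the sample with mass at least $1-2\varepsilon$ that satisfies (A.1) with a larger constant. The untouched points provide one. By Cauchy–Schwarz, the weighted mean of $Q_M^2$ is within $O(\sqrt\varepsilon)\|M\|_F^2$ of
$$\mathbb EQ_M^2=2\|M\|_F^2+\sum_i\kappa_i(o_i^TMo_i)^2+O(\sqrt\varepsilon)\|M\|_F^2.$$
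Subtract $2\|M\|_F^2$ from the estimated quadratic form. Let $\hat{\mathcal P}$ project onto the eigenvectors of its $d$ eigenvalues of largest magnitude. Since $|\kappa_i|\ge\gamma/2$, we have $\|\hat{\mathcal P}-\mathcal P\|\lesssim\sqrt\varepsilon$, where $\mathcal P$ projects onto the span of the $o_io_i^T$.

**Rounding.** We use Gaussian rounding with a spectral constraint, as in [17, 20]. Let $(E_l)$ be an orthonormal basis of the symmetric matrices. Find a linear map $\mathcal T$ on this space with
$$\|\mathcal T-\hat{\mathcal P}\|\le C\sqrt\varepsilon,\qquad\Big\|\sum_l\mathcal T(E_l)^2\Big\|\le1.$$
This is a semidefinite program, and $\mathcal P$ is feasible.

Write a standard Gaussian symmetric matrix as $G=g\,o_io_i^T+G^\perp$. The matrix Gaussian series bound [23] gives $\|\mathcal T(G^\perp)\|\le C\sqrt{\log d}$ with probability at least $1/2$. Independently, $g\ge100C\sqrt{\log d}$ with probability $d^{-O(1)}$. When both events occur, the top eigenvector $x$ of $\mathcal T(G)$ is within $0.1$ of $\pm o_i$. Polynomially many trials produce such a vector for every $i$.

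Keep the vectors with $\|\hat{\mathcal P}(xx^T)\|_F\ge0.97$, which include those just described. Every kept vector has $\langle x,o_j\rangle^2\ge0.9$ for some $j$. Since $\mathcal P(xx^T)=\sum_i\langle x,o_i\rangle^2o_io_i^T$, the top eigenvector of $\hat{\mathcal P}(xx^T)$ is within $O(\sqrt\varepsilon)$ of $\pm o_j$. Choose one such eigenvector from each cluster, up to sign. After relabeling, we have vectors $\hat u_i$ with $\|\hat u_i-o_i\|\le\rho=O(\sqrt\varepsilon)$.

**From columnwise to Frobenius error.** The convex set
$$\mathcal C=\{U:\ \|U\|\le1,\ \|u_i-\hat u_i\|\le\rho\text{ for every column }u_i\}$$
contains $O$. Let $U\in\mathcal C$ with $\|U-O\|_F\le\eta$. Replacing $\langle u_i,X\rangle$ by $S_i$ changes $\sum_i\langle u_i,X\rangle^3\langle M_i,X\rangle$ by $O((\eta+\sqrt\varepsilon)\|M\|_F)$ in $L^2$. By (5.1), the features $(\langle u_i,X\rangle^3X)_i$ therefore have covariance $O((1+\eta)^2)I$. Estimate their mean by (E2). This mean is given by
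$$\mathbb E\langle u_i,X\rangle^3X=A\operatorname{diag}(\kappa)(A^Tu_i)^{\circ3}+3\|A^Tu_i\|^2AA^Tu_i.$$
Subtract $3\|u_i\|^2u_i$ from the $i$th estimate. The resulting matrix is within $O(\sqrt\varepsilon(1+\eta))$ of $O\operatorname{diag}(\kappa)(O^TU)^{\circ3}$ in Frobenius norm. The off-diagonal part of $(O^TU)^{\circ3}$ has Frobenius norm at most $4\rho^2\eta$. So the columns equal $\kappa_i\langle u_i,o_i\rangle^3o_i$, up to a total Frobenius error of $O(\sqrt\varepsilon(1+\eta))$.

Normalize each column, choose its sign to agree with $\hat u_i$, and project the matrix onto $\mathcal C$. Normalization loses a constant factor, and projection does not increase the distance to $O$. The new error is $O(\sqrt\varepsilon(1+\eta))$. Starting from any $U\in\mathcal C$ and $\eta=2\rho\sqrt d$, we reach $\eta=O(\sqrt\varepsilon)$ in $O(\log d)$ rounds. Take $W=U^T$ in the whitened coordinates.
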